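# A SHORT PROOF OF THE CONVERGENCE RATE IN PARTIALLY FUNCTIONAL LINEAR QUANTILE REGRESSION WITH GAUSSIAN MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang et al. (2023) bounded the $L_2$ error of a corrected-loss slope estimator for quantile regression on a curve observed with Gaussian error. We give a short proof of their bound by writing the loss as a mixture of cosines. The proof also covers the fully data-based version of the estimator. We use their assumptions and make two points explicit: the regression error density is uniformly bounded above and below near zero, and the loss is minimized over a bounded set containing the target. An $\ell_1$-bounded set always works. An $\ell_2$-bounded set works if the eigenvalue decay exponent is at least two, or if the density and its derivative are uniformly bounded. Examples show that these provisos cannot simply be deleted.

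**Key words and phrases:** Contraction inequality, corrected loss, deconvolution, functional measurement error, quantile regression.

## 1. Introduction

Curves recorded by instruments such as activity monitors carry errors that are correlated over time, and a quantile regression fitted to them is biased. The bias can be removed by correcting the loss. The corrected criterion, however, is not convex, has a growing number of arguments, and depends on an estimated basis.

For error-free curves, Hall and Horowitz (2007) found the rate of principal component estimators in mean regression, and Kato (2012) did so in quantile regression. For finitely many error-prone covariates, Wang, Stefanski and Zhu (2012) applied the correction principle of Nakamura (1990) to a smoothed check loss. Zhang et al. (2023) joined these two lines of work. With $m$ components, bandwidth $h\to0$ and $m^{2\alpha+2}/n\to0$, their main result (Theorem 1) states that

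$$
\|\hat\beta-\beta_0\|^2=O_p\left[\frac{\exp(ch^{-2})\,m^{\alpha+1/2}\{\log(m+n)\}^{1/2}}{h\,n^{1/2}}+hm^{\alpha}+\frac mn+m^{1-2\beta}\right]. \tag{1.1}
$$

Here $\alpha$ and $\beta$ are the decay exponents of the eigenvalues and the slope coefficients, and $c$ is an unspecified constant. Later work, such as Qin et al. (2026), studies different estimators, and we know of no second proof of (1.1).

In this note, we derive (1.1) from three observations.

1. One integration by parts writes the corrected loss as a mixture of cosines. This formula gives its mean, its bias, its Lipschitz constants and a dimension-free bound on its fluctuations.
2. One truncation turns excess check risk into estimation error.
3. On a bounded parameter set, (1.1) is trivial unless $m\le1/h$. Every power of $m$ is then absorbed by $\exp(ch^{-2})$, so the crudest bound on the estimated eigenfunctions is enough.

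No covering numbers, exponential inequalities, eigenfunction perturbation expansions or preliminary consistency argument are needed. The original proof is in an online supplement that we could not consult. We therefore make no step-by-step comparison, and standard steps may be shared.

The published statement specifies neither a search region for the slope coefficients nor an upper bound on the error density. Section 4 supplies both. Without the first, the estimator does not exist. Without the second, (1.1) can fail.

The ingredients have precedents. Correcting one frequency at a time is the deconvolution idea of Stefanski and Carroll (1990), applied to risk minimization by Butucea and Taupin (2008) and Loustau (2012). Our lower bound on the excess risk starts from the identity of Knight (1998) and is related to the moment-ratio argument of Belloni and Chernozhukov (2011). The eigenfunction inequality, which we reprove, is in Bosq (2000, Lemma 4.3). Delaigle, Hall and Meister (2008) observed that rates under supersmooth errors are slow enough to hide the cost of estimating the error law.

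Sections 2 and 3 describe the model and the estimators, Section 4 states the theorem, and Section 5 discusses its scope. The Supplementary Material below contains the whole proof (S1 and S2), followed by examples that the proof does not use (S3).

## 2. Background and Notation

Fix $\tau\in(0,1)$. The model is

$$
Y=\mathbf Z^T\theta_0+\langle X,\beta_0\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid X,\mathbf Z)=\tau,\qquad W=X+U. \tag{2.1}
$$

Here $\mathbf Z\in\mathbb R^p$, the curves $X$ and $U$ are centered random elements of $L_2[0,1]$, and $W$ is recorded in place of $X$. We write $\|\cdot\|$ for Euclidean and $L_2$ norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathrm E_n$ for the sample mean. Kernels are identified with their integral operators.

Let $K_x$ and $K_u$ be the covariance kernels of $X$ and $U$. Let $\{\phi_j\}$ be an orthonormal basis of eigenfunctions of $K_x$, with decreasing eigenvalues $\kappa_j$. Put $X_j=\langle X,\phi_j\rangle$ and $b_{0j}=\langle\beta_0,\phi_j\rangle$. For a cutoff $m$, define

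$$
\Phi b=\sum_{j\le m}b_j\phi_j,\qquad b_0=(b_{01},\dots,b_{0m})^T,\qquad\gamma=(b,\theta),\qquad\gamma_0=(b_0,\theta_0).
$$

## 3. The Corrected-Loss Method

The check loss is $\rho_\tau(x)=(\tau-1/2)x+|x|/2$. Its correction for Gaussian noise of variance $s$, due to Wang, Stefanski and Zhu (2012), is

$$
\rho_h^*(x,s)=(\tau-\tfrac12)x+\frac1\pi\int_0^{1/h}\{y^{-1}x\sin(yx)-s\cos(yx)\}e^{sy^2/2}\,dy. \tag{3.1}
$$

Let $\hat\gamma=(\hat b,\hat\theta)$ be any measurable minimizer, over a set $\Gamma=\mathcal B_m\times\Theta$, of

$$
M_n(\gamma)=\mathrm E_n\,\rho_h^*\big(Y-\langle W,\Phi b\rangle-\mathbf Z^T\theta,\ \langle K_u\Phi b,\Phi b\rangle\big). \tag{3.2}
$$

This is criterion (3.4) of Zhang et al. (2023).

### 3.1. Implementation

Each subject has a fixed number $R\ge2$ of replicates of $W_i$, whose errors are independent copies of $U$. The curves are recorded on nonrandom grids of mesh at most $\Delta_n$ and interpolated by step functions. Write $\tilde W_i$ for the interpolant of $W_i$.

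Let $\hat K_w$ be the sample covariance of the $\tilde W_i$, let $\hat K_u$ be the pooled within-subject covariance of the interpolated replicates, and set $\hat K_x=\hat K_w-\hat K_u$. Let $\hat\phi_1,\dots,\hat\phi_m$ be orthonormal eigenfunctions for the $m$ largest eigenvalues $\hat\kappa_j$ of $\hat K_x$, with the usual sign convention $\langle\hat\phi_j,\phi_j\rangle\ge0$. Put $\hat\Phi b=\sum_{j\le m}b_j\hat\phi_j$. The estimator in (1.1) is $\hat\beta=\hat\Phi\hat b$.

Replacing $(W_i,\Phi,K_u)$ by $(\tilde W_i,\hat\Phi,\hat K_u)$ in (3.2) gives the fully data-based criterion $\check M_n$, which is (3.5) of Zhang et al. (2023). Let $\check\gamma=(\check b,\check\theta)$ minimize it over $\Gamma$, and put $\check\beta=\hat\Phi\check b$.

## 4. Theoretical Properties

We keep the numbering of the original assumptions. In them, $c\ge1$ is a fixed constant.

**(A1)** The subjects are i.i.d., and $U$ is a centered Gaussian process independent of $(Y,X,\mathbf Z)$.

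**(A2)** $\int_0^1\mathrm E\{X^4(t)+U^4(t)\}dt<\infty$. For some $\alpha>1$ and all $j$,
$$\mathrm EX_j^4\le c\kappa_j^2,\qquad c^{-1}j^{-\alpha}\le\kappa_j\le cj^{-\alpha},\qquad\kappa_j-\kappa_{j+1}\ge c^{-1}j^{-\alpha-1}.$$

**(A3)** For some $\nu>0$, both $\mathrm E\{X(t)-X(s)\}^2$ and $\mathrm E\{U(t)-U(s)\}^2$ are at most $c|t-s|^\nu$.

**(A4)** For every $m$, the second moment matrix of $(\kappa_1^{-1/2}X_1,\dots,\kappa_m^{-1/2}X_m,\mathbf Z^T)$ has its eigenvalues in $[c^{-1},c]$.

**(A5)** $|b_{0j}|\le cj^{-\beta}$ for all $j$, where $\beta>\alpha/2+1$.

**(A6)** $n\Delta_n^\nu=O(1)$.

**(A7)** $\Theta$ and $\mathcal B_m$ are compact, $\gamma_0\in\Gamma$, and $\|b\|\le c$ on $\mathcal B_m$ for every $m$.

**(A8)** $\mathrm E\varepsilon^2<\infty$, and $\varepsilon$ has a conditional density with $c^{-1}\le f(v\mid X,\mathbf Z)\le c$ for $|v|\le c^{-1}$, almost surely.

Assumptions (A1)–(A6) follow from their published counterparts. Assumption (A7) adds the search region for $b$. The published (A8) asks for a continuously differentiable density that is bounded away from zero. No density is bounded away from zero on the whole line, so we impose this near zero only, and we make the upper bound explicit.

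**Theorem 1.** *Assume (A1)–(A8) and at least one of the following:*

*(i) $\|b\|_1\le c$ on $\mathcal B_m$ for every $m$;*

*(ii) $\alpha\ge2$;*

*(iii) almost surely, $f(\cdot\mid X,\mathbf Z)$ is continuously differentiable on $\mathbb R$ with $f+|f'|\le c$.*

*Then there is a constant $c_0$ such that, for all nonrandom sequences $m\ge1$ and $h\in(0,1]$,*

$$
\|\hat\beta-\beta_0\|^2+\|\check\beta-\beta_0\|^2=O_p\left[m^\alpha\left\{\frac{\exp(c_0h^{-2})}{n^{1/2}}+h\right\}+m^{1-2\beta}\right]. \tag{4.1}
$$

*In particular, (1.1) holds.*

**Remark 1.** By (A5), $\sum_j|b_{0j}|<\infty$. Hence (i) can be met for every distribution allowed by the assumptions, by searching over a large $\ell_1$ ball or over the box in (A5). Alternatively, suppose the published (A8) is read as the density conditions (A5)–(A6) of Kato (2012), to which Zhang et al. refer. These imply both (iii) and the density part of our (A8), and then every region satisfying (A7) is covered.

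**Remark 2.** Section S3 shows that the minimum over all $b\in\mathbb R^m$ does not exist (Example 1). It also shows that (1.1) can fail without the upper bound in (A8) (Example 2), or when none of (i)–(iii) holds (Example 3).

## 5. Discussion

The proof does not use the condition $m^{2\alpha+2}/n\to0$, the assumed decay rate of the eigenvalues of $K_u$, or a fourth moment of $\varepsilon$. The bound (4.1) has fewer factors than (1.1), but we do not regard it as a faster rate, because the unspecified constant in the exponent absorbs such factors. The asymptotic normality of $\hat\theta$, which Zhang et al. (2023) state separately under two further assumptions, is not treated here.

## Supplementary Material

Throughout, $C$ denotes constants that do not depend on $n$, $m$, $h$ or $\gamma$. Since $h\le1$, constants and fixed powers of $1/h$ can be absorbed into $\exp(Ch^{-2})$. Put

$$\delta_n=\exp(c_1h^{-2})\,n^{-1/2},$$

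where $c_1$ is a constant large enough for Lemmas 1 and 3.

We quote two textbook facts. First, if $V_i$ are i.i.d. vectors, $\sigma_i$ are independent random signs, and $\psi$ is $L$-Lipschitz, then

$$
\mathrm E\sup_{\|v\|\le a}|(\mathrm E_n-\mathrm E)\psi(v^TV)|\le4La\,\mathrm E\Big\|\frac1n\sum_i\sigma_iV_i\Big\|\le4La\Big(\frac{\mathrm E\|V\|^2}{n}\Big)^{1/2}. \tag{S.1}
$$

This is symmetrization and contraction applied to $\psi-\psi(0)$ (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12), followed by the Cauchy–Schwarz inequality. Second, Weyl's inequality for compact self-adjoint operators gives $|\hat\kappa_j-\kappa_j|\le\|\hat K_x-K_x\|$.

### S1. Technical lemmas

Let $g(y)=1-e^{sy^2/2}\cos(yx)$. The integrand in (3.1) is $g'(y)/y$, and $g(y)=O(y^2)$ at zero. Integration by parts turns the integral into $hg(1/h)+\int_0^{1/h}g(y)y^{-2}dy$. Let $\mu_h$ be the measure with density $1/(\pi y^2)$ on $(0,1/h)$ and an atom of mass $h/\pi$ at $1/h$. Then

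$$
\rho_h^*(x,s)=(\tau-\tfrac12)x+\int\{1-e^{sy^2/2}\cos(yx)\}\,\mu_h(dy). \tag{S.2}
$$

With $\rho_h=\rho_h^*(\cdot,0)$, this can be written as

$$
\rho_h^*(x,s)=\rho_h(x)-\int(e^{sy^2/2}-1)\cos(yx)\,\mu_h(dy). \tag{S.3}
$$

By (3.1), $\rho_h'(x)=\tau-\frac12+\pi^{-1}\{\sin(x/h)+\int_0^{x/h}t^{-1}\sin t\,dt\}$. Hence, for $0\le s\le C$ and $0<y\le1/h$,

$$
|\rho_h'|\le C,\qquad0\le e^{sy^2/2}-1\le y^2\exp(Ch^{-2}),\qquad\int y^2\mu_h(dy)=\frac2{\pi h}. \tag{S.4}
$$

Define the error-free residual $r_0=Y-\langle X,\Phi b\rangle-\mathbf Z^T\theta$ and the risk $M(\gamma)=\mathrm E\rho_\tau(r_0)$. Let $\omega=h^{3/2}$ under (iii), and $\omega=h$ otherwise.

**Lemma 1.** *$\sup_\Gamma|M_n-\mathrm EM_n|=O_p(\delta_n)$ and $\sup_\Gamma|\mathrm EM_n-M|\le C\omega$.*

*Proof.* The residual in (3.2) is $r=v^TV$, where
$$v=(1,-b,-\theta),\qquad V=(Y,\langle W,\phi_1\rangle,\dots,\langle W,\phi_m\rangle,\mathbf Z).$$
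On $\Gamma$, both $\|v\|$ and $s=\langle K_u\Phi b,\Phi b\rangle$ are bounded. Bessel's inequality gives $\mathrm E\|V\|^2\le C$. Apply (S.1) to $\rho_h$ and to each $y$-Lipschitz function $\cos(y\,\cdot)$ in (S.3). By (S.4),

$$
\mathrm E\sup_\Gamma|M_n-\mathrm EM_n|\le\frac C{n^{1/2}}\Big\{1+\exp(Ch^{-2})\int y^3\mu_h(dy)\Big\}\le\delta_n.
$$

Next, $r-r_0$ is $N(0,s)$ and independent of $r_0$, so $e^{sy^2/2}\mathrm E\cos(yr)=\mathrm E\cos(yr_0)$. Take expectations in (S.2) and compare with the classical formula $|x|/2=\pi^{-1}\int_0^\infty\{1-\cos(yx)\}y^{-2}dy$. The frequencies below $1/h$ cancel, leaving

$$
\mathrm EM_n(\gamma)-M(\gamma)=\frac1\pi\int_{1/h}^\infty\frac{\mathrm E\cos(yr_0)-\mathrm E\cos(r_0/h)}{y^2}\,dy. \tag{S.5}
$$

This is at most $2h/\pi$ in absolute value.

Under (iii), let $y\ge1$ and condition on $(X,\mathbf Z)$, which fixes $r_0-\varepsilon$. Integration by parts against $f$ shows that the event $|\varepsilon|\le y^{1/2}$ contributes at most $2c(1+y^{1/2})/y$ to $|\mathrm E\cos(yr_0)|$. Its complement has probability at most $y^{-1/2}\mathrm E|\varepsilon|$. Thus $|\mathrm E\cos(yr_0)|\le Cy^{-1/2}$, and (S.5) is $O(h^{3/2})$. ∎

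For $\gamma\in\Gamma$, put

$$
d=b-b_0,\qquad u=(\kappa_1^{1/2}d_1,\dots,\kappa_m^{1/2}d_m,\ \theta-\theta_0),\qquad\Lambda=\min(\|d\|_1,\ m\|u\|).
$$

**Lemma 2.** *For every $\gamma\in\Gamma$,*
$$\|u\|^2\le C(1+\Lambda)\{M(\gamma)-M(\gamma_0)+Cm^{1-\alpha-2\beta}\}.$$

*Proof.* Let $F$ be the conditional distribution function of $\varepsilon$, and set
$$G(t)=\mathrm E\{\rho_\tau(\varepsilon-t)-\rho_\tau(\varepsilon)\mid X,\mathbf Z\}=\int_0^t\{F(v)-F(0)\}\,dv.$$
This function is convex, and (A8) gives $C^{-1}t^2/(1+|t|)\le G(t)\le Ct^2$.

Write $D=D_X+D_Z$, where $D_X=\sum_{j\le m}d_jX_j$ and $D_Z=\mathbf Z^T(\theta-\theta_0)$. Let $T=\sum_{j>m}b_{0j}X_j$. Then $r_0=\varepsilon-(D-T)$ and $\mathrm ET^2\le Cm^{1-\alpha-2\beta}$. By convexity,

$$
\begin{aligned}
2\mathrm EG(D/2)&\le\mathrm EG(D-T)+\mathrm EG(T)\\
&=M(\gamma)-M(\gamma_0)+\mathrm EG(-T)+\mathrm EG(T)\\
&\le M(\gamma)-M(\gamma_0)+Cm^{1-\alpha-2\beta}.
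\end{aligned} \tag{S.6}
$$

It remains to bound $\mathrm EG(D/2)$ from below. By Minkowski's inequality and (A2),

$$
(\mathrm ED_X^4)^{1/2}\le C\Big(\sum_{j\le m}\kappa_j^{1/2}|d_j|\Big)^2\le C\Lambda\|u\|.
$$

For the last step, Cauchy–Schwarz bounds the squared sum both by $m\|u\|^2$ and by $\|d\|_1\sum\kappa_j|d_j|\le\|d\|_1(\sum\kappa_j)^{1/2}\|u\|$.

The larger of $|D_X|$ and $|D_Z|$ is at least $|D|/2$, and $\Theta$ is bounded. Therefore, for $t>0$,

$$
\mathrm E\{D^2I(|D|>2t)\}\le4t^{-2}\mathrm ED_X^4+4\|u\|^2\,\mathrm E\{\|\mathbf Z\|^2I(C\|\mathbf Z\|>t)\}.
$$

Take $t=t_0(1+\Lambda)$, with the constant $t_0$ so large that the right side is at most $\|u\|^2/(2c)$. Since $\mathrm ED^2\ge\|u\|^2/c$ by (A4),

$$
\mathrm EG(D/2)\ge\frac{\mathrm E\{D^2I(|D|\le2t)\}}{C(1+t)}\ge\frac{\|u\|^2}{C(1+\Lambda)}.
$$

Combine this with (S.6). ∎

**Lemma 3.** *If $m\le1/h$, then $\sup_{\mathcal B_m}\|\hat\Phi b-\Phi b\|=O_p(\delta_n)$ and $\sup_\Gamma|\check M_n-M_n|=O_p(\delta_n)$.*

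*Proof.* Without interpolation, $\hat K_w$ and $\hat K_u$ would be, up to $O_p(1/n)$, averages of i.i.d. kernels with means $K_x+K_u$ and $K_u$. The norms of these kernels have finite second moments by (A2). By (A3) and (A6), $\mathrm E\|\tilde W_i-W_i\|^2\le C/n$, and the same holds for the replicates. Cauchy–Schwarz then shows that interpolation changes each estimator by $O_p(n^{-1/2})$. Hence

$$\eta:=\|\hat K_x-K_x\|+\|\hat K_u-K_u\|=O_p(n^{-1/2}).$$

Expand $\hat\phi_j$ in the basis $\{\phi_k\}$. The spacing condition in (A2) and Weyl's inequality give

$$
c^{-1}j^{-\alpha-1}\{1-\langle\hat\phi_j,\phi_j\rangle^2\}^{1/2}\le\|(K_x-\kappa_j)\hat\phi_j\|\le\eta+|\hat\kappa_j-\kappa_j|\le2\eta.
$$

By the sign convention, $\|\hat\phi_j-\phi_j\|^2\le2\{1-\langle\hat\phi_j,\phi_j\rangle^2\}$. Thus $\sup_{\mathcal B_m}\|\hat\Phi b-\Phi b\|\le Cm^{\alpha+3/2}\eta$.

On the event $\eta\le1$, whose probability tends to one, the variance arguments in $M_n$ and $\check M_n$ lie in $[0,C]$. By (S.3) and (S.4), both partial derivatives of $\rho_h^*$ are bounded there by $\exp(Ch^{-2})$. Consequently,

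$$
\sup_\Gamma|\check M_n-M_n|\le\exp(Ch^{-2})\big\{\mathrm E_n\|\tilde W-W\|+(1+\mathrm E_n\|W\|)\,m^{\alpha+3/2}\eta\big\}.
$$

Both claims follow because $m\le1/h$. ∎

### S2. Proof of Theorem 1

Take $c_0=c_1+1$, and let $a_n=m^\alpha\{\exp(c_0h^{-2})n^{-1/2}+h\}$. By (A7), the left side of (4.1) is bounded by a constant. There is therefore nothing to prove along the indices with $a_n>1$. Along the other indices,

$$
m\le m^\alpha\le1/h,\qquad m^2\delta_n\le\exp(h^{-2})\,\delta_n\le1. \tag{S.7}
$$

Let $\gamma$ be either $\hat\gamma$ or $\check\gamma$. By Lemmas 1 and 3, it minimizes a criterion that is uniformly within $O_p(\delta_n+\omega)$ of $M$. Since $\gamma_0\in\Gamma$, Lemma 2 gives

$$
\|u\|^2\le(1+\Lambda)\,O_p(q_n),\qquad q_n=\delta_n+\omega+m^{1-\alpha-2\beta}.
$$

Under (i), $\Lambda$ is bounded, so $\|u\|^2=O_p(q_n)$.

Otherwise, use $\Lambda\le m\|u\|$ and solve the quadratic inequality to get $\|u\|^2=O_p(q_n+m^2q_n^2)$. Here $m^2\delta_n\le1$ and $m^2m^{1-\alpha-2\beta}\le1$. Also $m^2\omega^2\le h$, because (S.7) gives $m^2h\le1$ under (ii) and $m^2h^3\le h$ under (iii).

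In every case, then, $\|u\|^2=O_p(\delta_n+h+m^{1-\alpha-2\beta})$. Finally, by Lemma 3,

$$
\begin{aligned}
\|\hat\Phi b-\beta_0\|^2&\le2\|\hat\Phi b-\Phi b\|^2+2\kappa_m^{-1}\|u\|^2+2\sum_{j>m}b_{0j}^2\\
&=O_p\{m^\alpha(\delta_n+h)+m^{1-2\beta}\}.
\end{aligned}
$$

This proves (4.1). Since $h^{-1}\{m\log(m+n)\}^{1/2}\ge1$ for $n\ge2$, (1.1) follows. ∎

### S3. Examples for Remark 2

**Example 1 (no search region).** Fix $\theta$, and fix $v$ with $\sigma^2=\langle K_u\Phi v,\Phi v\rangle>0$. Take $b=tv$, and let $Q(t)=\mathrm E_n\cos(r/h)$, where $r$ is the residual in (3.2). The numbers $|\langle W_i,\Phi v\rangle|$ are almost surely distinct and nonzero. So $Q$ is a bounded trigonometric sum with long-run mean zero and positive long-run mean square. This forces $\limsup_{t\to\infty}Q(t)>0$.

Let $H_t(y)=\exp(t^2\sigma^2y^2/2)-1$. For $y<1/h$, the ratio $H_t(y)/H_t(1/h)$ is at most $h^2y^2$ and tends to zero as $t\to\infty$. Dominated convergence in (S.3) gives
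$$M_n(tv,\theta)/H_t(1/h)=-hQ(t)/\pi+o(1).$$
Hence $\inf_{b\in\mathbb R^m}M_n(b,\theta)=-\infty$ almost surely.

**Setting for Examples 2 and 3.** Let $\tau=1/2$, $\mathbf Z=1$, $\theta_0=0$ and $\Theta=[-1,1]$. Let $U$ be Brownian motion, and take grids as fine as needed. Let $X=\sum_jj^{-\alpha/2}\xi_j\phi_j$ in the cosine basis, with standardized, uncorrelated $\xi_j$ and $\alpha>3/2$. Then (A4) holds, and so does (A3) with $\nu=1/2$.

Put $N_k=2^{12^k}$ for $k\ge1$, write $N=N_k$, and let $k\to\infty$. We take $n=\lceil\exp(h^{-3})\rceil$, so that $\delta_n$ and the terms of (1.1) involving $n$ are smaller than every power of $h$. In both examples the error density is continuously differentiable and uniformly bounded below on $[-1,1]$, and the conditional fourth moment is bounded.

**Example 2 (no upper bound on the density).** Take $\alpha=2$, $\beta=4$, $\beta_0=\sum_kN_k^{-4}\phi_{N_k}$, and the unit $\ell_1$ ball as $\mathcal B_m$. Let the $\xi_j$ be independent and symmetric, with $\xi_j=\pm1$ for $j\ge2$. Let $\xi_1$ be bounded, with $P(|\xi_1|=N_k^{-2})=N_k^{-1/4}$ for each $k$.

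The events $A_k=\{\xi_1=N_k^{-2}\xi_{N_k}\}$ are disjoint. Set $\sigma=N_k^{-6}$ on $A_k$, and $\sigma=1$ off their union. Given $X$, let $\varepsilon$ be an equal mixture of centered normals with variances $1$ and $\sigma^2$. In the notation of Lemma 2, $G\ge0$ and
$$(|t|-\sigma)/4\le G(t)\le\min(|t|,\ t^2/\sigma).$$

Take $m=N-1$ and $h=N^{-9}$. Consider first the point obtained from $\gamma_0$ by setting $b_1=N^{-3}$. There, $|D-T|\le CN^{-3}$ always, and $|D-T|\le2N^{-60}$ on $A_k$. The event $\bigcup_{l>k}A_l$ has probability $O(N^{-3})$, and $1/\sigma\le N^{1/2}$ outside $\bigcup_{l\ge k}A_l$. So $\mathrm EG(D-T)=O(N^{-11/2})$ at this point.

In contrast, if $|b_1|\le N^{-3}/2$, then
$$\mathrm E\{(T-D)\xi_N\mid A_k\}=N^{-5}-b_1N^{-2}\ge N^{-5}/2,$$
and so $\mathrm EG(D-T)\ge N^{-21/4}/C$.

Lemma 1 with $\omega=h$ and Lemma 3 use no bound on the density. They give $|\hat b_1|>N^{-3}/2$ and $\|\hat\beta-\beta_0\|^2\ge N^{-6}/5$ with probability tending to one. The rate in (1.1) is $N^{-7}$.

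**Example 3 (none of (i)–(iii)).** Take $\alpha=1.6$, $\beta_0=0$, and the unit $\ell_2$ ball as $\mathcal B_m$. Start from independent standard normal $\xi_j$. In each block $N<j\le2N$, replace the component along $N^{-1/2}(1,\dots,1)$ by an independent variable $\zeta_k$. With probability $1-N^{-2}$, $\zeta_k$ is centered normal with variance $1/N$. Otherwise it is centered normal with the variance, at most $N^2$, that makes $\mathrm E\zeta_k^2=1$.

Then $\mathrm E\zeta_k^4\le CN^2$, so $\mathrm E\xi_j^4\le C$. The function $\psi_k$ multiplying $\zeta_k$ in $X$ satisfies $\int\psi_k^4\le\|\psi_k\|^2\sup\psi_k^2\le2N^{-2.2}$. Minkowski's inequality now gives $\int\mathrm EX^4<\infty$, and (A2) holds.

Let $D_k=N^{-0.85}\zeta_k$, and choose distinct $h_k\asymp N^{-1.8}$ with $1/h_k\in2\pi\mathbb N$. Let $w$ be the density of a sum of three independent uniforms on $[-1/2,1/2]$. Its Fourier transform vanishes at the nonzero multiples of $2\pi$. Hence

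$$
f(v\mid X)=\tfrac12w(v)+\sum_{k\ge1}2^{-k-2}\{w(v-3k)+w(v+3k)\}\Big\{1+\cos\frac{v-D_k}{h_k}\Big\}
$$

is a bounded density with median zero, and it satisfies (A8).

Take $m=2N$ and $h=h_k$. Since $r_0$ has a bounded density, the first term of (S.5) is $O(h^{3/2})$ by Plancherel's theorem and Cauchy–Schwarz. Evaluating the second term gives, uniformly on $\Gamma$,

$$
\mathrm EM_n(\gamma)=M(\gamma)-\frac{2^{-k-2}h}{\pi}\,\mathrm E\cos\frac{D-D_k}h+O(h^{3/2}).
$$

The point with $D=D_k$ has $\|b\|\asymp N^{-0.05}$, so it lies in $\Gamma$ for large $k$. There the cosine equals one, and $M-\min M=\mathrm EG(D_k)=O(N^{-1.85})=o(2^{-k}h)$.

If instead $\|b\|\le N^{-0.05}/2$, the coefficient of $\zeta_k$ in $D-D_k$ is at least $N^{-0.85}/2$ in absolute value. By independence, the expected cosine is then at most $\exp(-N^{0.9}/C)+N^{-2}$, which tends to zero.

The first part of Lemma 1 therefore gives $\|\hat\beta-\beta_0\|^2=\|\hat b\|^2>N^{-0.1}/4$ with probability tending to one. The rate in (1.1) is $N^{-0.2}$.
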